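# A converse Kurdyka-Łojasiewicz theorem for the descent method with w-distances. Application to habits in a neutral context

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soubeyran and Souza showed that the Kurdyka-Łojasiewicz (KL) inequality yields convergence of the general descent method whatever w-distance is used as regularization. We determine the objectives for which this conclusion holds. For a proper lower semicontinuous function on $\mathbb R^n$, the cluster sets of bounded divergent descent sequences, taken over all w-distances, are exactly the nondegenerate continua along which a relaxed KL inequality fails at a common level. For convex functions, the relaxed inequality is equivalent to the usual one. We then consider the w-distances bounded by a multiple of the Euclidean distance. For weakly convex objectives, we characterize the relaxed inequality by convergence of the exact proximal method for all of them, with a large enough parameter and one extra variable on which the objective does not depend. For these w-distances, bounded descent sequences of convex functions always converge in the plane, with no KL assumption, but they can diverge in dimension three.

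**Keywords.** Converse theorem; Descent methods; Habits; Kurdyka-Łojasiewicz inequality; w-distance.

## 1. INTRODUCTION

In this paper, we ask which objectives lead an individual to a habit no matter what his inconveniences to move are. In the variational rationality approach, a function $f$ measures unsatisfied needs, $p(x,y)$ is the inconvenience of moving from $x$ to $y$, and a habit is the limit of a succession of worthwhile moves. An observer may know $f$ without knowing $p$, so a criterion that involves $f$ alone is desirable.

Attouch, Bolte and Svaiter [1] proved convergence of an abstract descent method for KL functions when $p$ is the Euclidean distance. Proximal methods with a quasi-distance comparable to the Euclidean one were studied in [2, 12]. Soubeyran and Souza [16] removed the comparability assumption and allowed any w-distance. Related results in metric spaces can be found in [6, 11]. In all these works, an inequality of KL type is a sufficient condition. For a fixed algorithm it need not be necessary: the Euclidean proximal method converges for every convex function having a minimizer [14], although such a function may fail to be KL [3].

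The closest converse that we know is due to Bolte, Daniilidis, Ley and Mazet [3]. For semiconvex functions, under a Sard-type condition, they characterize the KL inequality by a uniform bound on the lengths of *piecewise* subgradient curves, whose jumps are not counted. They also show that a bound on the lengths of genuine gradient curves is not enough. We show that the freedom to choose the w-distance gives a converse in terms of the convergence of genuine sequences. Call $p$ *dominated* if it is bounded by a multiple of the Euclidean distance. Our results are as follows.

- For any proper lower semicontinuous $f$, we describe the cluster sets of all bounded divergent descent sequences, over all w-distances, by means of a relaxed KL property (Theorem 3.2). For convex $f$, this property is equivalent to the usual KL property.
- For weakly convex $f$, we characterize the relaxed property at a point through the exact proximal method with dominated w-distances, for any parameter above the modulus of weak convexity (Theorem 4.1).
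- For convex $f$ on $\mathbb R^2$ and dominated $p$, every bounded descent sequence converges (Theorem 4.2). This is false in $\mathbb R^3$, and false in $\mathbb R^2$ without domination (Corollary 4.1).

The idea of following the points of least slope, the talweg, comes from [3, 9]. Our metrics are obtained by inserting shortcuts, a standard device in metric geometry; see, e.g., [10]. The planar argument is in the spirit of the decomposition of Lipschitz maps in [7].

Section 2 collects definitions, examples and two lemmas. Section 3 treats arbitrary w-distances and Section 4 treats dominated ones. Section 5 interprets the results in terms of habits.

## 2. PRELIMINARIES

**Definition 2.1** ([8]). A w-distance on $\mathbb R^n$ is a map $p:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ such that

- (W1) $p(x,z)\le p(x,y)+p(y,z)$ for all $x,y,z$;
- (W2) each $p(x,\cdot)$ is lower semicontinuous;
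- (W3) for every $\varepsilon>0$ there is $\delta>0$ such that $\|y-z\|<\varepsilon$ whenever $p(x,y)<\delta$ and $p(x,z)<\delta$.

It is *dominated* if $p(x,y)\le\beta\|x-y\|$ for some $\beta>0$ and all $x,y$. A *uniform metric* is a metric uniformly equivalent to the Euclidean one. Every uniform metric is a w-distance.

Throughout, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and $\partial f$ is its limiting subdifferential [15]. We say that $f$ is $\mu$-*weakly convex*, with $\mu\ge0$, if $f+\mu\|\cdot\|^2$ is convex. A *continuum* is a compact connected set, and it is *nondegenerate* if it has more than one point. We write
$$\sigma(x)=\operatorname{dist}(0,\partial f(x)),\qquad U_r(z,c)=\{x:\ \|x-z\|<r,\ c<f(x)<c+r\},$$
and abbreviate the latter set to $U_r$.

**Definition 2.2.** The function $f$ has the *KL property* at $z\in\operatorname{dom}f$ if there are $r>0$ and a continuous concave $\varphi:[0,r]\to\mathbb R_+$, with $\varphi(0)=0$ and with a positive continuous derivative on $(0,r)$, such that $\varphi'(f(x)-f(z))\,\sigma(x)\ge1$ on $U_r(z,f(z))$.

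**Definition 2.3.** The function $f$ has the *relaxed KL property* at $z\in\mathbb R^n$ and level $c\in\mathbb R$ if there are $r>0$ and a Lipschitz function $\psi:[0,r]\to\mathbb R_+$ such that
$$\int_0^r\frac{dt}{\sqrt{\psi(t)}}<\infty\qquad\text{and}\qquad\sigma^2(x)\ge\psi(f(x)-c),\quad\forall x\in U_r(z,c).$$
If no level is mentioned, then $c=f(z)$. We denote by $\Sigma_c$ the set of points where the property fails at level $c$.

This is the KL inequality for $\varphi(t)=\int_0^t\psi^{-1/2}$, with concavity replaced by Lipschitz continuity of $1/(\varphi')^2$, which is allowed to vanish.

**Remark 2.1.** If $f(z)>c$, then $U_r$ is empty for small $r$. Hence $f\le c$ on $\Sigma_c$. For $E\subset U_r$, set
$$\psi_E(t)=\min\Big\{1,\ \inf_{x\in E}\big(\sigma^2(x)+|f(x)-c-t|\big)\Big\}.$$
This function is 1-Lipschitz, and $\psi_E(f(x)-c)\le\sigma^2(x)$ on $E$. Moreover, any $\psi$ as in Definition 2.3 is at most a constant times $\psi_{U_r}$. Therefore
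$$z\in\Sigma_c\iff\int_0^r\psi_{U_r}^{-1/2}=\infty\ \text{ for every }r>0.\tag{2.1}$$

**Proposition 2.1.** *The following assertions hold:*

(i) *the KL property at a point implies the relaxed KL property there;*

(ii) *if $f$ is convex, the converse holds. In this case $\Sigma_c$ is empty unless $c=\min f$, and then it is the set of minimizers at which the KL property fails.*

*Proof.* (i) Let $0<t<r$ and $x\in U_r$. If $f(x)-c\ge t/2$, concavity gives $\sigma(x)\ge1/\varphi'(t/2)$. Otherwise $|f(x)-c-t|\ge t/2$. Thus $\psi_{U_r}^{-1/2}(t)\le1+\varphi'(t/2)+\sqrt{2/t}$, which is integrable.

(ii) If $z\in\Sigma_c$, then $\inf_{U_r}\sigma=0$ for every $r$. The subgradient inequality gives $f\ge c$ everywhere, so $f(z)=c=\min f$. At a point of $\operatorname{dom}f$ that is not a minimizer, the same argument shows that $\inf_{U_r}\sigma>0$ for some $r$, so the KL property holds with a linear $\varphi$.

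Now let $z$ be a minimizer with $\int_0^r\psi_{U_r}^{-1/2}<\infty$, and let $x\in U_r$ with $\sigma(x)<\infty$. Along the subgradient curve issued from $x$, both $\sigma$ and the distance to $z$ are nonincreasing, and $f$ decreases continuously to $c$; see [5, Chapter III]. Hence every value in $(c,f(x))$ is taken at some $x'\in U_r$ with $\sigma(x')\le\sigma(x)$. It follows that $\psi_{U_r}$ is nondecreasing on $(0,r]$, and then integrability forces it to be positive there. So $\varphi(t)=\int_0^t\psi_{U_r}^{-1/2}$ satisfies Definition 2.2. ∎

**Example 2.1.** On $\mathbb R$, let $f(0)=0$ and $f(x)=4^{-j}$ for $2^{-j}<|x|\le2^{1-j}$, $j\in\mathbb Z$. The KL property fails at $0$. The relaxed one holds with $\psi(t)=\operatorname{dist}(t,f(\mathbb R))$.

The next example is a variant of the one in [3, Section 4.3]. It uses the following result [4, Theorem 2]. Let $l\ge2$, and let planar convex bodies be indexed by $\mathbb Z$, each lying in the interior of the next and having a $C^l$ boundary of positive curvature. Then they are sublevel sets of a $C^l$ convex function, defined on the interior of their union, whose set of minimizers is their intersection.

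**Example 2.2.** *For each $l\ge2$, there is a $C^l$ convex function on $\mathbb R^2$, minimal exactly on the unit disc, that fails the KL property at every point of the unit circle.*

For $N\ge3$, take a smooth partition of unity $\chi_{N,1},\dots,\chi_{N,N}$ on $\mathbb R/2\pi\mathbb Z$ with $\chi_{N,i}(2\pi i/N)=1$ and $\sum_i|\chi_{N,i}''|\le CN^2$, where $C$ is independent of $N$. Put $\varepsilon=1/(2C)$. List the functions $\varepsilon N^{-2}(\chi_{N,i}+1/N)$ lexicographically as $\gamma_0,\gamma_1,\dots$, and set $s_k=1+\sum_{j\ge k}\gamma_j$.

The terms with the same $N$ add up to the constant $2\varepsilon N^{-2}$. So $s_k$ is smooth and $s_k+s_k''\ge1/2$. It is therefore the support function of a convex body $T_k$ with smooth, positively curved boundary. These bodies decrease strictly to the unit disc. After adding a sequence of large discs, the quoted result gives $f$ on $\mathbb R^2$ with $\min f=0$ and $T_k=\{f\le t_k\}$.

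If $k$ corresponds to $(N,i)$, let $x^k\in\partial T_k$ be the point whose outer unit normal $\nu^k$ has angle $2\pi i/N$. Then $x^k-\nu^k\to0$ and $\operatorname{dist}(x^k,T_{k+1})\ge\varepsilon N^{-2}$. Suppose that the KL property holds at a point $z$ of the circle. The gradient curve from any $x^k\in U_r$ does not move away from $z$, so it reaches $T_{k+1}$ with length at most $\varphi(t_k)-\varphi(t_{k+1})$. Hence $\sum_{x^k\in U_r}\operatorname{dist}(x^k,T_{k+1})<\infty$. But, for all large $N$, at least a fixed proportion of the $N$ corresponding points lie in $U_r$. This contradicts $\sum1/N=\infty$.

**Lemma 2.1.** *Let $z\in\Sigma_c$, $M\ge1$ and $r,\Lambda>0$. There are $x^0,\dots,x^N\in U_r(z,c)$, with $t_k=f(x^k)-c$ strictly decreasing, such that $\sum_{k<N}\sqrt{t_k-t_{k+1}}\ge\Lambda$ and the intervals*
$$I(x^k)=[\,t_k-M\sigma^2(x^k),\ t_k+M\sigma^2(x^k)\,]$$
*are pairwise disjoint subsets of $(0,2r)$.*

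*Proof.* Assume $c=0$ and let $E=\{x\in U_r:M\sigma^2(x)<f(x)\}$. For $x\in E$ we have $I(x)\subset(0,2r)$. For $x\in U_r\setminus E$ we have $\sigma^2(x)+|f(x)-t|\ge t/M$. Thus $\psi_{U_r}(t)\ge\min\{\psi_E(t),t/M\}$, and (2.1) gives $\int_0^r\psi_E^{-1/2}=\infty$. The image of $E$ under $(f,\sigma)$ has a countable dense subset. By monotone convergence, there are finite sets $V\subset E$ for which $\int_0^r\psi_V^{-1/2}$ is as large as we wish.

Go through $V$ in order of nondecreasing $\sigma$, keeping a point when its interval is disjoint from those already kept. Let $T=\{t_0>\dots>t_N\}$ be the values of $f$ at the kept points. For each $x\in V$, the interval $I(x)$ meets a kept interval that is not longer, so $\operatorname{dist}(f(x),T)\le2M\sigma^2(x)$. Hence $\psi_V^{-1/2}\le1+\sqrt{2M}\operatorname{dist}(\cdot,T)^{-1/2}$, and
$$\int_0^r\psi_V^{-1/2}\le r+\sqrt{2M}\Big(4\sqrt r+2\sqrt2\sum_{k<N}\sqrt{t_k-t_{k+1}}\Big).$$
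The conclusion follows. ∎

The second lemma is needed only in the plane. A finite list of real numbers has *multiplicity at most $Q$* if every real number lies in at most $Q$ of the closed segments joining consecutive terms.

**Lemma 2.2.** *Let $\theta_1<\dots<\theta_N$, and let $s_1,\dots,s_N$ be a list of distinct numbers with multiplicity at most $Q\in\mathbb N$. Then $\{1,\dots,N\}$ is a union of at most $2^QQ!$ classes such that, in each class, the $\theta_i$ listed by increasing $s_i$ have multiplicity at most $2Q$.*

*Proof.* We use induction on $Q$. The case $N=1$, which includes $Q=0$, is trivial. Split the list at its smallest term, kept in both halves, and reverse the left half, changing $\theta$ to $-\theta$ there. At the cost of doubling the number of classes, we may assume that $s_1$ is the smallest term and $N\ge2$.

Cut the list into blocks by starting a new block at each term that exceeds all earlier ones. The segments joining consecutive blocks cover $[s_1,\max_i s_i]$. So every number lies in at most $Q-1$ of the segments inside blocks, and the induction hypothesis applies to each block.

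Call the convex hull of the $s_i$ in a block its range. Every number lies in at most $Q$ ranges, since at most one of these comes from a block with a single term. Coloring greedily in order of left endpoints, we use $Q$ colors so that ranges of the same color are disjoint. The maxima of the blocks increase. Hence blocks of the same color are ordered in the same way by $s$ and by $\theta$.

For each color and each $j$, take the union of the $j$-th classes of the blocks of that color, and list its $\theta_i$ by increasing $s_i$. A number lies in at most $2(Q-1)$ segments inside blocks, because different blocks occupy disjoint $\theta$-intervals. It lies in at most two segments passing from one block to the next. The number of classes is at most $2Q\cdot2^{Q-1}(Q-1)!$. ∎

## 3. GENERAL DESCENT METHOD FOR ALL W-DISTANCES

We first recall the method of [1, 16].

**(General descent method)** Fix $a,b>0$ and a w-distance $p$, and write $p_k=p(x^k,x^{k+1})$. A *descent sequence* starts in $\operatorname{dom}f$ and satisfies, for every $k$,

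- (C1) $f(x^{k+1})+ap_k^2\le f(x^k)$;
- (C2) $\|w^{k+1}\|\le bp_k$ for some $w^{k+1}\in\partial f(x^{k+1})$.

A *proximal sequence* with parameter $\lambda>0$ starts in $\operatorname{dom}f$ and satisfies
$$x^{k+1}\in\operatorname*{argmin}_x\{f(x)+\lambda p^2(x^k,x)\}.$$
We call it *strict* if each of these minimizers is unique.

The continuity condition (C3) of [16] asks for a cluster point $z$ with $f(z)=\lim f(x^k)$. We do not impose it, and keep track of the level $c=\lim f(x^k)$ instead.

**Remark 3.1.** Suppose that a descent sequence has a cluster point. Then $c$ is finite by lower semicontinuity, and $p_k\to0$. By (W1) and (W3), applied at $x^k$, we get $\|x^{k+2}-x^{k+1}\|\to0$. So the cluster set of a bounded descent sequence is a continuum. If $f(x^k)=c$ for some $k$, then $p(x^k,x^j)=0$ for all $j>k$, and the sequence is eventually constant by (W3).

In view of Proposition 2.1 and Example 2.1, the next result strictly extends [16, Theorem 3.2].

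**Theorem 3.1.** *Let $\{x^k\}$ be a descent sequence with $f(x^k)\to c$ and with a cluster point $z\notin\Sigma_c$. Then $x^k\to z$ and $\sum p_k<\infty$. If $f(z)=c$, then $0\in\partial f(z)$.*

*Proof.* By Remark 3.1, we may assume $t_k=f(x^k)-c>0$ for all $k$. Take $r$ and $\psi$ from Definition 2.3, let $L$ be a Lipschitz constant of $\psi$, and put $\varphi(t)=\int_0^t\psi^{-1/2}$.

Suppose that $t_k<r$ and $x^{k+1}\in U_r$. Then $\psi(t_{k+1})\le b^2p_k^2\le(b^2/a)(t_k-t_{k+1})$. Hence $\psi\le(b^2/a+L)(t_k-t_{k+1})$ on $[t_{k+1},t_k]$. Integrating and using (C1), we obtain
$$p_k\le C\big(\varphi(t_k)-\varphi(t_{k+1})\big),\qquad C=\sqrt{b^2+aL}\,/a.\tag{3.1}$$

Let $0<\varepsilon<r/2$ and take $\delta$ from (W3). Choose $i$ with $\|x^{i+1}-z\|<\varepsilon$, $t_i<r$ and $C\varphi(t_i)+\sqrt{t_i/a}<\delta$. If $x^{i+1},\dots,x^j$ are within $2\varepsilon$ of $z$, then (3.1) and (C1) give
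$$p(x^i,x^{j+1})\le\sum_{k=i}^{j-1}p_k+p_j\le C\varphi(t_i)+\sqrt{t_i/a}<\delta.$$
Since also $p_i<\delta$, we get $\|x^{j+1}-x^{i+1}\|<\varepsilon$. By induction, $\|x^j-z\|<2\varepsilon$ for all $j>i$. Thus $x^k\to z$, and (3.1) gives $\sum p_k<\infty$. The last assertion follows from $w^k\to0$ and the closedness of $\partial f$. ∎

The converse rests on the following construction.

**(Valley sequence)** Let $z_0,z_1,\dots\in\Sigma_c$, $M\ge1$ and $\lambda>0$. Apply Lemma 2.1 at each $z_j$, with $\Lambda=2\sqrt{2\lambda}$ and a radius $r_j$. Take $r_0=\lambda$, and choose $2r_{j+1}$ below all the intervals obtained at stage $j$. Concatenate the resulting blocks into a sequence $\{x^k\}$, and let $j(k)$ be the number of the block containing $k$. Then $t_k=f(x^k)-c$ decreases strictly to $0$, and $\|x^k-z_{j(k)}\|\to0$. Put
$$\Delta_k=t_k-t_{k+1},\qquad\tau_k=\min\{\Delta_{k-1},\Delta_k\},\qquad\rho_k=\sqrt{(\Delta_k-\tau_k/2)/\lambda},$$
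with $\tau_0=\Delta_0$. All the intervals $I(x^k)$ are disjoint, so
$$M\sigma^2(x^k)\le\tau_k,\qquad\Delta_k/2\le\lambda\rho_k^2\le\Delta_k.\tag{3.2}$$
Moreover, $0<\rho_k\le1$, $\rho_k\to0$, and the sum of the $\rho_k$ over each block is at least $2$.

**(Shortcuts)** Let $m\ge0$, and let $y^k\in\mathbb R^m$ satisfy $\|y^{k+1}-y^k\|\le\rho_k$. Call the points $\zeta^k=(x^k,y^k)$ *nodes*. A *chain* in $\mathbb R^{n+m}$ is a finite succession of steps of two kinds. An ordinary step joins any two points and costs their Euclidean distance. A shortcut joins $\zeta^k$ and $\zeta^{k+1}$, in either direction, and costs $\rho_k$. Let $q(\zeta,\zeta')$ be the infimum of the total costs of chains from $\zeta=(x,y)$ to $\zeta'=(x',y')$.

**Lemma 3.1.** *The function $q$ is a pseudometric with the following properties:*

(i) $\|y-y'\|\le q(\zeta,\zeta')\le\|\zeta-\zeta'\|$ *and* $q(\zeta^k,\zeta^{k+1})\le\rho_k$;

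(ii) *if $q(\zeta,\zeta')<\eta\le\min_{k<N}\rho_k$, then either $\|\zeta-\zeta'\|<\eta$, or each of $\zeta,\zeta'$ is within Euclidean distance $\eta$ of a node of index at least $N$;*

(iii) *if $f$ is $\mu$-weakly convex, $\lambda>\mu$ and $M\ge2/(\lambda-\mu)$, then $q(\zeta^k,\zeta^{k+1})=\rho_k$, and $\zeta^{k+1}$ is the unique minimizer of $\zeta\mapsto f(x)+\lambda q^2(\zeta^k,\zeta)$.*

*Proof.* Chains can be reversed and concatenated, and no step changes $y$ by more than its cost. So $q$ is a pseudometric satisfying (i). A chain of cost less than $\eta$ uses no shortcut of index less than $N$. If it uses any shortcut, consider its first and last ones. This gives (ii).

For (iii), assume $c=0$ and write $\sigma_j=\sigma(x^j)$. Weak convexity gives
$$f(x)\ge t_j-\sigma_jd-\mu d^2\quad\text{whenever }\|x-x^j\|\le d.\tag{3.3}$$
By (3.2), $\sigma_j^2\le(\lambda-\mu)\tau_j/2$, and hence $\sigma_j\le\lambda\rho_{j-1}$ for $j\ge1$. Fix $k$ and put
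$$e=t_{k+1}+\lambda\rho_k^2=t_k-\frac{\tau_k}2,\qquad\gamma=\min\Big\{\frac{\tau_k}4,\ \frac{\tau_{k+1}}2,\ \lambda\rho_k\inf_{j\ne k+1}\|\zeta^j-\zeta^{k+1}\|\Big\}.$$
The $x^j$ are distinct and, by lower semicontinuity, do not accumulate at $x^{k+1}$. So $\gamma>0$. It suffices to prove that every chain from $\zeta^k$ to $\zeta=(x,y)$, of cost $\ell$, satisfies
$$X:=f(x)+\lambda\ell^2-e\ \ge\ \min\{\gamma,\ \lambda\rho_k\|\zeta-\zeta^{k+1}\|\}.\tag{3.4}$$

Merging consecutive ordinary steps does not increase the cost, so we may assume that every step starts at a node. We use induction on the number of steps. For the empty chain, $X=\tau_k/2$. Otherwise, let the last step start at $\zeta^j$, and let $\ell'$ and $X'$ refer to the chain without that step.

*Case $j\le k$.* If the last step is ordinary, of length $d$, then (3.3) gives
$$f(x)+\lambda\ell^2\ge t_j-\sigma_jd+(\lambda-\mu)d^2\ge t_j-\tau_j/4\ge t_k-\tau_k/4,$$
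so $X\ge\tau_k/4$. If it is a shortcut ending at an index at most $k$, then $X\ge t_k-e=\tau_k/2$. If it is the shortcut from $\zeta^k$ to $\zeta^{k+1}$, then $\ell\ge\rho_k$ and $X\ge0$. In each case (3.4) holds.

*Case $j\ge k+1$.* From $X'\ge0$ we get $\lambda\ell'^2\ge e-t_j\ge\lambda\rho_{j-1}^2$, that is, $\ell'\ge\rho_{j-1}$. An ordinary step of length $d$ gives
$$X-X'\ge(2\lambda\ell'-\sigma_j)d+(\lambda-\mu)d^2\ge\lambda\rho_{j-1}d.$$
The shortcut to $\zeta^{j+1}$ gives
$$X-X'=2\lambda\ell'\rho_j-\tau_j/2\ge\sqrt{\Delta_{j-1}\Delta_j}-\tau_j/2\ge\tau_j/2.$$
The shortcut to $\zeta^{j-1}$ gives $X-X'\ge\Delta_{j-1}\ge\tau_j$. For $j=k+1$, these estimates imply (3.4). For $j>k+1$, they give $X\ge X'\ge\gamma$. ∎

**Theorem 3.2.** *Let $a,b>0$ and $c\in\mathbb R$, and let $\Omega\subset\mathbb R^n$ be a compact set with more than one point. The following assertions are equivalent:*

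(i) *for some w-distance, $\Omega$ is the cluster set of a bounded descent sequence with $f(x^k)\to c$;*

(ii) *the same holds for some uniform metric;*

(iii) *$\Omega$ is connected and contained in $\Sigma_c$.*

*If $f$ is $\mu$-weakly convex and $a>\mu$, the sequence in (ii) can also be taken to be a strict proximal sequence with parameter $a$.*

*Proof.* Clearly (ii) implies (i). Remark 3.1 and Theorem 3.1 show that (i) implies (iii).

Assume (iii). Since $\Omega$ is a continuum, there is a sequence $\{z_j\}\subset\Omega$ with cluster set $\Omega$ such that $\|z_{j+1}-z_j\|\le1$ and $\|z_{j+1}-z_j\|\to0$. It is obtained by concatenating finer and finer chains of points passing through finer and finer nets of $\Omega$. Build the valley sequence with $\lambda=a$ and $M\ge\max\{1,2a/b^2\}$. It is bounded and its cluster set is $\Omega$.

Take $m=n$ and $y^0=z_0$. Obtain $y^{k+1}$ from $y^k$ by a move of length exactly $\rho_k$ in the direction of $z_{j(k)}$, or in any direction if $y^k=z_{j(k)}$. Such a move changes the distance $d$ to the target into $|d-\rho_k|\le\max\{d-\rho_k,\rho_k\}$. Let $D_j$ be the distance to $z_j$ at the start of block $j$, and let $R_j$ be the largest $\rho_k$ in that block. During the block, the distance is at most $\max\{D_j,R_j\}$. If $D_j\le2$, it is at most $R_j$ after the moves of the block. By induction, $D_{j+1}\le R_j+\|z_{j+1}-z_j\|\le2$. Consequently $\|y^k-x^k\|\to0$.

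No $x^k$ belongs to $\Omega$, because $f\le c$ on $\Omega$. So the map equal to $0$ on $\Omega$ and to $y^k-x^k$ at $x^k$ is continuous on the compact set $\Omega\cup\{x^k:k\ge0\}$. By Tietze's theorem it has a continuous extension $h:\mathbb R^n\to\mathbb R^n$ with compact support. Put $H(x)=x+h(x)$ and
$$p(x,x')=q\big((x,H(x)),(x',H(x'))\big).$$

The map $H$ is uniformly continuous, so $p(x,x')$ is uniformly small when $\|x-x'\|$ is small. Conversely, given $\varepsilon>0$, choose $N\ge1$ with $\|x^k-y^k\|<\varepsilon$ for $k\ge N$, and suppose that $p(x,x')<\min\{\varepsilon,\rho_0,\dots,\rho_{N-1}\}$. By Lemma 3.1, $\|H(x)-H(x')\|<\varepsilon$, and either $\|x-x'\|<\varepsilon$ or $\|h(x)\|,\|h(x')\|<3\varepsilon$. In both cases $\|x-x'\|<7\varepsilon$. Thus $p$ is a uniform metric.

Lemma 3.1(i) gives $p(x^k,x^{k+1})=\rho_k$. By (3.2), $a\rho_k^2\le\Delta_k$ and $\sigma^2(x^{k+1})\le2a\rho_k^2/M\le b^2\rho_k^2$. These are (C1) and (C2). For the last assertion, take also $M\ge2/(a-\mu)$ and apply Lemma 3.1(iii). ∎

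Together with Proposition 2.1, this answers our question.

**Corollary 3.1.** *All bounded descent sequences of $f$ converge, for all w-distances, if and only if no set $\Sigma_c$ contains a nondegenerate continuum. For convex $f$, this holds if and only if the set of minimizers at which the KL property fails contains no nondegenerate continuum.*

If $f$ is continuous or convex, then $f=c$ on $\Sigma_c$, so the divergent sequences of Theorem 3.2 also satisfy (C3).

## 4. DOMINATED W-DISTANCES

Conditions (C1) and (C2) are useful only if they can be met. We first show that this requirement singles out the dominated w-distances.

**Remark 4.1.** Suppose that $p(x,y)\le\beta\|x-y\|$. Since $p(x,x)=0$, a proximal sequence satisfies (C1) with $a=\lambda$. By (W1),
$$f(x^{k+1})+\lambda p_k^2\le f(x)+\lambda\big(p_k+\beta\|x-x^{k+1}\|\big)^2,\quad\forall x.\tag{4.1}$$
Thus $x^{k+1}$ minimizes the right-hand side, and the sum rule [15, Exercise 10.10] gives (C2) with $b=2\lambda\beta$; compare [11, Proposition 5.3]. If $z$ is a cluster point, then (4.1) with $x=z$ and lower semicontinuity give $f(x^k)\to f(z)$.

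**Proposition 4.1.** *Let $p$ be a w-distance and $a,b>0$. A step satisfying (C1) and (C2) exists from every point, for every coercive $C^\infty$ function, if and only if*
$$p(x,z)\le\frac b{2a}\|x-z\|,\quad\forall x,z\in\mathbb R^n.$$

*Proof.* If the inequality holds, a proximal step with $\lambda=a$ exists and works by Remark 4.1.

Conversely, a step from $z$ for the function $\|\cdot-z\|^2$ shows that $p(z,z)=0$ for all $z$. Put $L=b/(2a)$, and suppose that $p(x,z)>K\|x-z\|$ with $K>L$. By (W2), the function $p(x,\cdot)+K\|\cdot-z\|$ has a minimizer $u$. We have $u\ne z$, since the value at $x$ is smaller than the value at $z$. Put $R=\|u-z\|$ and $s(y)=R-\|y-z\|$. Then
$$p(u,y)\ge p(x,y)-p(x,u)\ge Ks(y),\quad\forall y.$$

Let $P(s)=aL^2(s^2+2\varepsilon s)$, with $\varepsilon>0$ so small that $P(s)<aK^2s^2$ for $s\ge R/2$. Choose a smooth $G$ on $(-\infty,R]$ that equals $P$ on $[0,R/2]$, is at most $P$ on $[0,R]$, is constant near $R$, is negative on $(-\infty,0)$ and tends to $-\infty$ at $-\infty$. Then $f=-G\circ s$ is smooth and coercive.

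For a step from $u$ to $y$, condition (C1) reads $ap^2(u,y)\le G(s)$, where $s=s(y)$. This forces $0\le s<R/2$. But then
$$\|\nabla f(y)\|^2=P'(s)^2>4aL^2P(s)\ge b^2p^2(u,y),$$
so (C2) fails. ∎

The relaxed KL property is still necessary within this smaller class, even for the exact proximal method, once one variable is added.

**Theorem 4.1.** *Let $f$ be $\mu$-weakly convex and $z\in\operatorname{dom}f$, and fix a proximal parameter $\lambda>\mu$. Define $F(x,y)=f(x)$ on $\mathbb R^n\times\mathbb R$. The following assertions are equivalent:*

(i) *$f$ has the relaxed KL property at $z$ (equivalently, if $f$ is convex, the KL property);*

(ii) *for every dominated w-distance on $\mathbb R^n$, every proximal sequence of $f$ converging to $z$ satisfies $\sum p_k<\infty$;*

(iii) *for every dominated w-distance on $\mathbb R^{n+1}$, every proximal sequence of $F$ with a cluster point in $\{z\}\times\mathbb R$ converges.*

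*If (i) fails, each of (ii) and (iii) fails for a bounded strict proximal sequence and a uniform metric not exceeding the Euclidean distance. In (iii), the cluster set can be taken to be $\{z\}\times[0,1]$.*

*Proof.* Since $\partial F=\partial f\times\{0\}$, property (i) passes to $F$ at each point of $\{z\}\times\mathbb R$. So (i) implies (ii) and (iii), by Remark 4.1 and Theorem 3.1.

Suppose that (i) fails. Build the valley sequence with $c=f(z)$, all $z_j=z$ and $M\ge\max\{1,2/(\lambda-\mu)\}$. Then $x^k\to z$ and $\sum\rho_k=\infty$. For (ii), take $m=0$. For (iii), take $m=1$, $y^0=0$ and $y^{k+1}=y^k\pm\rho_k$, moving right until $y^k\ge1$, then left until $y^k\le0$, and so on. The cluster set of $\{y^k\}$ is $[0,1]$.

In both cases $q$ is a uniform metric. Indeed, by Lemma 3.1(i) and (ii), a small value of $q(\zeta,\zeta')$ forces $y$ and $y'$ to be close, and forces $x$ and $x'$ to be close to each other or both close to $z$. By Lemma 3.1(iii), $\{\zeta^k\}$ is a strict proximal sequence for $q$, and $\sum q(\zeta^k,\zeta^{k+1})=\sum\rho_k=\infty$. ∎

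By Example 2.2 and Theorem 4.1, the series $\sum p_k$ can diverge for a convex function on the plane and a dominated metric. The sequence itself converges nevertheless.

**Theorem 4.2.** *Let $f$ be convex on $\mathbb R^2$ and let $p$ be a dominated w-distance. Then every bounded descent sequence converges to a minimizer of $f$.*

*Proof.* Since $w^k\to0$, every cluster point is a minimizer. Suppose that the sequence diverges. By Remark 3.1, its cluster set $\Omega$ is a nondegenerate continuum and no $x^k$ is a minimizer. In particular, $p_k>0$ for all $k$, by (C2).

Let $\theta(x)$ be the first coordinate of $x$. We may assume that it is not constant on $\Omega$. Choose $z\in\Omega$ and a compact interval $J\subset\operatorname{int}\theta(\Omega)$ with $\theta(z)\in\operatorname{int}J$.

*Step 1: vertical chords.* Let $C_k$ be the closed convex hull of $\{x^j:j\ge k\}$, which contains $\Omega$. Write its section above $\theta\in\theta(\Omega)$ as $[l_k(\theta),h_k(\theta)]$. The functions $h_k$ and $-l_k$ are concave, uniformly bounded and nonincreasing in $k$. So they have a common Lipschitz constant $L$ on $J$. Put
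$$g_k=(h_k-l_k)-\lim_{j\to\infty}(h_j-l_j)\ge0.$$
Pointwise convergence of concave functions is uniform on interior compact intervals, and the derivatives converge outside a countable set [13, Theorems 10.8 and 24.5]. By dominated convergence,
$$\max_Jg_k\to0,\qquad\int_J\sup_{j\ge k}|g_j'|\to0.\tag{4.2}$$

Put $d_k=\operatorname{dist}(x^k,C_{k+1})$ and $K=b/a$. For $k\ge1$ and $y\in C_{k+1}$, convexity gives $\langle w^k,x^k-y\rangle\ge f(x^k)-f(x^{k+1})\ge ap_k^2$. Hence
$$p_k^2\le Kp_{k-1}d_k.\tag{4.3}$$
Thus $x^k\notin C_{k+1}$, so $x^k$ is an extreme point of $C_k$. If $\theta(x^k)\in J$, then $x^k$ is the top or the bottom of its vertical chord, and
$$g_k(\theta(x^k))-g_{k+1}(\theta(x^k))\ge d_k.\tag{4.4}$$

*Step 2: an excursion away from $z$.* The function $u=p(z,\cdot)$ is $\beta$-Lipschitz and $u(z)=0$. By (W3), there is $\delta>0$ such that $u(x)<\delta$ implies $\theta(x)\in J$. Put $v_k=u(x^k)+p_{k-1}$. By (W1) and (4.3),
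$$v_{k+1}-v_k\le2p_k-p_{k-1}\le p_k^2/p_{k-1}\le Kd_k.\tag{4.5}$$
There are arbitrarily large $k_0$ with $v_{k_0}<\delta/2$. Fix one. Since $\theta(\Omega)\not\subset J$, there is a first $k_1>k_0$ with $v_{k_1}\ge\delta$. For $s\in\mathbb R$, let $k(s)$ be the largest $k\in[k_0,k_1]$ with $v_k\le s$, or $k_0$ if there is none. Then $g(\theta,s):=g_{k(s)}(\theta)$ is nonincreasing in $s$.

Let $s\in S=[\delta/2,3\delta/4]$ and $k=k(s)$, and write $x_s=x^k$ and $\theta_s=\theta(x^k)$. Then $v_k\le s<v_{k+1}$ and $\theta_s\in J$. By (4.5), $p_{k-1}<2p_k$, so (4.3) gives $p_{k-1}\le4Kd_k$. Therefore
$$|s-u(x_s)|\le5Kd_k,\qquad k(s+Kd_k)\ge k+1.\tag{4.6}$$

*Step 3: choice of scales.* Put $A=10K+4\beta$ and
$$D_s(r)=g(\theta_s,s-Ar)-g(\theta_s,s+Ar).$$
This function of $r\ge0$ is bounded and nondecreasing. By (4.4) and (4.6), $D_s(d_{k(s)})\ge d_{k(s)}$. Let $r_s$ be the largest number of the form $2^jd_{k(s)}$, $j\ge0$, such that $D_s(r_s)\ge r_s$. Comparison with the next number of this form gives
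$$D_s(r)\le2r,\quad\forall r\ge r_s.\tag{4.7}$$

The open intervals $W_s=(s-Ar_s,s+Ar_s)$ cover $S$. By compactness and the Vitali covering lemma, finitely many of them are pairwise disjoint and have total length at least $\delta/12$. Keep either those for which $x_s$ is the top of its chord or those for which it is the bottom, whichever have the larger total length. We obtain a finite set $S_1\subset S$ with
$$\sum_{s\in S_1}Ar_s\ge\kappa:=\delta/48.$$

Let $s\ne s'$ belong to $S_1$ and put $\Delta=|s-s'|$, so that $\Delta\ge A(r_s+r_{s'})$. Go vertically from $x_s$ to the corresponding end of the chord of $C_{k(s')}$, and then along the boundary of $C_{k(s')}$ to $x_{s'}$. The vertical part has length at most $|g(\theta_s,s)-g(\theta_s,s')|\le D_s(\Delta/A)$. By (4.7),
$$\|x_s-x_{s'}\|\le2\Delta/A+(1+L)|\theta_s-\theta_{s'}|.$$
By (4.6), $\Delta\le\beta\|x_s-x_{s'}\|+5K\Delta/A$. The choice of $A$ now yields
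$$|s-s'|\le2\beta(1+L)\,|\theta_s-\theta_{s'}|.\tag{4.8}$$

*Step 4: counting.* By (4.8), the numbers $\theta_s$, $s\in S_1$, are distinct. List $S_1$ by increasing $\theta_s$. The segments joining consecutive terms have total length at most $B=2\beta(1+L)|J|$. Let $N(s)$ be the number of these segments that contain $s\in S_1$. Each such segment contains one half of $W_s$, so $\sum_{s\in S_1}N(s)Ar_s\le B$.

Fix an integer $Q\ge2B/\kappa$ and delete the terms with $N(s)>Q$. The remaining terms satisfy $\sum Ar_s\ge\kappa/2$. Deleting terms cannot increase the number of segments through a point, and that number is largest at a term of the list. So the remaining list has multiplicity at most $Q$. Lemma 2.2 gives $s_1<\dots<s_m$ in $S_1$ such that $\theta_{s_1},\dots,\theta_{s_m}$ has multiplicity at most $2Q$ and
$$\sum_ir_{s_i}\ge\frac{\kappa}{2^{Q+1}Q!\,A}.\tag{4.9}$$

Write $W_{s_i}=(\alpha_i,\alpha_i')$, so that $\alpha_i'\le\alpha_{i+1}$. Since $g$ is nonnegative and nonincreasing in its second variable,
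$$\begin{aligned}\sum_ir_{s_i}&\le\sum_i\big[g(\theta_{s_i},\alpha_i)-g(\theta_{s_i},\alpha_i')\big]\\&\le g(\theta_{s_1},\alpha_1)+\sum_{i<m}\big[g(\theta_{s_{i+1}},\alpha_{i+1})-g(\theta_{s_i},\alpha_{i+1})\big]\\&\le\max_Jg_{k_0}+2Q\int_J\sup_{j\ge k_0}|g_j'|.\end{aligned}$$
The constants $\kappa$, $A$ and $Q$ do not depend on $k_0$. For large $k_0$, (4.2) contradicts (4.9). ∎

Neither the dimension nor the domination can be dropped from Theorem 4.2.

**Corollary 4.1.** *Let $l\ge2$ and $\lambda>0$. In each of the following settings there is a bounded divergent descent sequence that is also a strict proximal sequence with parameter $\lambda$:*

(i) *for some $C^l$ convex function on $\mathbb R^3$ and some dominated uniform metric;*

(ii) *for some $C^l$ convex function on $\mathbb R^2$ and some uniform metric.*

*Proof.* Take $f$ from Example 2.2. For (i), apply Theorem 4.1 and Remark 4.1. For (ii), apply Theorem 3.2 with $a=\lambda$ and with the unit circle as $\Omega$. ∎

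In particular, the description in Theorem 3.2 does not hold for dominated w-distances. We do not know how to describe their cluster sets for a general objective.

## 5. HABITS IN A NEUTRAL CONTEXT

**5.1. The model.** In [16, Section 4], an individual chooses both his activities and the context in which he performs them, and a habit requires both to settle. Condition (C1) says that a move is worthwhile. A proximal step is a move with the best balance between motivation and resistance to move. Call a contextual variable $y\in\mathbb R$ *neutral* if it does not affect unsatisfied needs, although it may affect inconveniences to move. The objective is then the function $F(x,y)=f(x)$ of Theorem 4.1.

**5.2. When habits form for all inconveniences.** Suppose that utility is concave, so that $f$ is convex, and that the individual's choices remain bounded.

i) By Proposition 4.1, the dominated inconveniences are those for which, with suitable fixed $a$ and $b$, a move obeying (C1) and (C2) is available for every smooth coercive objective and from every position.

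ii) With such inconveniences and only two choice variables, a habit always forms along moves obeying (C1) and (C2), by Theorem 4.2.

iii) With any number of activities and one neutral variable, suppose that the individual makes best-balance moves and that his activities approach $z$. If $f$ has the KL property at $z$, then the context settles too, for every dominated inconvenience. If it does not, Theorem 4.1 provides a dominated, even symmetric, inconvenience and a starting point for which the activities tend to $z$ while the context sweeps an interval forever.
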